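\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}

\title{Rapidly Decreasing Tempered Stable Distributions Cannot Be Simulated In Bounded Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable and classical tempered stable distributions can be simulated exactly from a fixed number of uniform random variables and elementary operations. We show that rapidly decreasing tempered stable (RDTS) distributions cannot, and that ordinary rejection sampling does not work for them either. In fact, every exact algorithm slows down in the tail: given that its output exceeds $x$, it finishes within $n$ steps with probability at most $\exp\{-x/(\log x)^N\}$, for some $N=N(n)$ and all large $x$. This holds for all $p$-RDTS distributions with $\alpha\in[0,2)$, and for the truncated tempered stable and Dickman distributions.
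\end{abstract}

\section{Introduction}

Rapidly decreasing tempered stable (RDTS) distributions were proposed in \cite{KRBF} as models for financial returns. They keep the small jumps of a stable law, but have exponential moments of every order. The first exact simulation method for them is due to Grabchak \cite{G21} and covers the finite variation case. It adds two sums, each with a Poisson number of terms, to a truncated tempered stable random variable, which is simulated as in \cite{Chi} or \cite{DLQ}. Neighboring families need no such sums. Stable distributions have an explicit formula in two uniform random variables \cite{CMS}. Classical tempered stable distributions have rejection samplers, see \cite{Brix}, \cite{Dev09}, and, for infinite variation, \cite{G26}. Generators without any loops, which were surveyed in \cite{Dev96}, have recently been found even for the gamma distribution, see \cite{Greaves} and \cite{Dev26}.

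This raises the question of whether the open-ended accumulation of terms in \cite{G21} belongs to the method or to the distribution. We show that it belongs to the distribution. Lower bounds for random variate generation are classical when one counts random bits, see \cite{KY} and \cite{DG}, but we know of no earlier one for these distributions that allows exact real arithmetic. Our obstruction is a divergent asymptotic series. Van den Dries, Macintyre, and Marker \cite{DMM97} used such series to show that the gamma and error functions cannot be built from $\exp$ and restricted analytic functions. That argument does not by itself rule out a simulation formula, as the normal distribution shows. The difference here is that the divergent series sits in the \emph{logarithm} of the moment generating function, and we show that integrating out finitely many uniform random variables cannot put it there.

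Following \cite{G21}, we call an infinitely divisible distribution $p$-RDTS if its Gaussian part is zero and its L\'evy measure is
\begin{equation}\label{eq: levy}
D|x|^{-1-\alpha}e^{-a^p|x|^p}1_{[x<0]}\rd x+Cx^{-1-\alpha}e^{-b^px^p}1_{[x>0]}\rd x,
\end{equation}
with $p>1$, $\alpha<2$, $a,b>0$, and $C,D\ge0$ not both zero. The RDTS distributions have $p=2$. Taking $p=1$ in \eqref{eq: levy} gives the classical tempered stable distributions.

To prove a lower bound we must say which operations are allowed. A set is called \emph{definable} if it belongs to the structure $\mathbb R_{\mathrm{an,exp}}$. This is the smallest class that is closed under Boolean operations, products, and projections, and that contains the semialgebraic sets, the graph of $\exp$, and the graph of the restriction of any real analytic function to a compact cube. A function is definable if its graph is. Examples are arithmetic, $\exp$, $\log$, real powers, $\arctan$, all real constants, and $\sin$, $\cos$, and the floor function on bounded intervals. Compositions, inverses, and suprema over definable families are again definable. We need the following known facts.

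\begin{prop}\label{prop: facts}
1. (\cite{DMM94} and Chapters 3 and 4 of \cite{vdD}.) Every definable subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded in any definable family. In particular, the length of a member of a definable family of subsets of $(0,1)$ is a definable function of the parameters. Definable sets are Borel, and their boundaries have Lebesgue measure zero.\\
2. (Corollary 5.5 in \cite{DMM97}.) If a definable function on a half-line has an asymptotic expansion $\sum_{j\ge0}c_j\lambda^{-j}$ as $\lambda\to\infty$, then $\sum_{j\ge0}c_jz^j$ has a positive radius of convergence.
\end{prop}

\begin{defn}\label{defn: alg}
Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. An algorithm is a pair of random variables, an output $X$ and an almost surely finite running time $T$, with the following property. For every $n$ there are a definable set $A_n\subset(0,1)^n$ and a definable function $F_n$ such that $\{T\le n\}=\{(U_1,\dots,U_n)\in A_n\}$ and $X=F_n(U_1,\dots,U_n)$ on this event. The algorithm is exact for $\mu$ if $X\sim\mu$. It runs in bounded time if $T\le n$ almost surely for some $n$.
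\end{defn}

This includes every program whose steps draw a uniform random variable, evaluate one of finitely many definable functions, or branch on a comparison. To see this, unroll the first $n$ steps. Loops may be arbitrary, and constants that depend on the parameters are free. We may also allow $\sin$, $\cos$, and floor on the whole line, so long as their cost tends to infinity, however slowly, with the size of the argument. Throughout, $|A|$ is the Lebesgue measure of $A$, $\bar\mu(x)=\mu((x,\infty))$, and a series is called divergent if its radius of convergence is zero.

\section{Simulation when $p>1$}

Only the upper end of the L\'evy measure matters. Let $\mu$ be an infinitely divisible distribution whose L\'evy measure $\nu$ satisfies one of the following conditions.\\

\noindent\textbf{(A)} For some $x_0>0$, we have $\nu(\rd x)=Cx^{-1-\alpha}e^{-b^px^p}\rd x$ on $(x_0,\infty)$, where $C,b>0$, $p>1$, and $\alpha<2$. If $p=2$, then $\alpha$ is not a negative integer.\\

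\noindent\textbf{(B)} We have $\nu((1,\infty))=0$ and, for some $x_0\in(0,1)$, $\nu(\rd x)=g(x)\rd x$ on $(x_0,1]$. Here $g$ is analytic on a neighborhood of $[x_0,1]$ and is not the restriction of an entire function of exponential type.\\

Condition (A) covers every $p$-RDTS distribution other than those with $p=2$ and $\alpha\in\{-1,-2,\dots\}$, after a change of sign if $C=0$. Condition (B) holds for $g(x)=Cx^{-1-\alpha}e^{-bx}$ with $\alpha\in[0,2)$ and $b\ge0$, since this function is unbounded at $0$. It therefore covers the truncated stable, truncated tempered stable, truncated gamma, and generalized Dickman distributions.

Our first lemma says that integration preserves definability up to logarithmic factors. For other results on volumes of definable families see \cite{KM}, where the error is additive, and \cite{CLR}, where the family is subanalytic. We need a relative error, since our volumes are very small.

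\begin{lemma}\label{lemma: vol}
Let $H:(0,1)^n\times\mathbb R\to[0,1]$ be definable and let $V(x)=\int_{(0,1)^n}H(u,x)\rd u$. There is a definable function $W:\mathbb R\to[0,1]$ with
$$
W\le V\le W\left(1+\log(1/W)\right)^n,
$$
where the right side is taken to be $0$ if $W=0$.
\end{lemma}

\begin{proof}
Let $H_n=H$ and, for $k=n,\dots,1$, let
$$
H_{k-1}(u_1,\dots,u_{k-1},x)=\sup_{0<s<1}s\,\big|\{t\in(0,1):H_k(u_1,\dots,u_{k-1},t,x)>s\}\big|.
$$
These functions take values in $[0,1]$, and they are definable by Proposition \ref{prop: facts}. Let $\varphi(w)=w(1+\log(1/w))$, which is increasing and concave on $[0,1]$. Markov's inequality and the layer cake formula give
$$
H_{k-1}\le\int_0^1H_k\,\rd u_k\le\int_0^1\min\{1,H_{k-1}/s\}\rd s=\varphi(H_{k-1}).
$$
Let $I_k=\int H_k\,\rd u_1\cdots\rd u_k$. By Jensen's inequality, $I_{k-1}\le I_k\le\varphi(I_{k-1})$. Now take $W=H_0=I_0$. Since $I_{k-1}\ge W$, we get $I_k\le I_{k-1}(1+\log(1/W))$, and $I_n=V$.
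\end{proof}

Next, we turn to the function $K(\theta)=\log\int e^{\theta x}\mu(\rd x)$. It is finite for all $\theta>0$ by Theorem 25.17 in \cite{Sato}. Under (A), set $\lambda=(\theta/(pb))^{p/(p-1)}$ and $\rho=p-1$. Under (B), set $\lambda=\theta$ and $\rho=1$. In both cases $\theta=O(\lambda)$ as $\theta\to\infty$.

\begin{lemma}\label{lemma: series}
There are a positive definable function $S$ and a divergent series $\sum_{j\ge0}c_jz^j$ with $c_0>0$ such that, as $\theta\to\infty$,
\begin{equation}\label{eq: expansion}
\frac{K(\theta)}{S(\theta)}\sim\sum_{j=0}^\infty c_j\lambda^{-j}.
\end{equation}
Moreover, each of $\log S$, $\log K'$, and $\log K''$ equals $\rho\lambda+O(\log\lambda)$.
\end{lemma}

\begin{proof}
The L\'evy--Khintchine formula gives, for $i=0,1,2$,
$$
K^{(i)}(\theta)=\int_{(x_0,\infty)}x^ie^{\theta x}\nu(\rd x)+O(\theta^2e^{\theta x_0}).
$$
In both cases the error is exponentially small in $\lambda$ relative to $e^{\rho\lambda}$, so we can ignore it.

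First assume (B). Repeated integration by parts shows that the integral has the expansion $e^\theta\sum_j(-1)^j(x^ig)^{(j)}(1)\theta^{-j-1}$. Let $r\ge0$ be the order to which $g$ vanishes at $1$. We take $S(\theta)=e^\theta\theta^{-r-1}$ and $c_j=(-1)^{j+r}g^{(j+r)}(1)$, and $c_0>0$ because $g\ge0$. If the series were not divergent, we would have $|g^{(j)}(1)|\le M^{j+1}$ for some $M$. The Taylor series of $g$ at $1$ would then be an entire function of exponential type, contrary to (B).

Now assume (A) and let $\psi(y)=y^p-py+p-1$. Substituting $x=\lambda^{1/p}y/b$ turns the integral into
$$
C(\lambda^{1/p}/b)^{i-\alpha}e^{(p-1)\lambda}\int_{bx_0\lambda^{-1/p}}^\infty y^{i-\alpha-1}e^{-\lambda\psi(y)}\rd y.
$$
The range $y\le1/2$ contributes at most $\lambda^{O(1)}e^{-\lambda\psi(1/2)}$ to the last integral. Let $w_0=\sqrt{p-1}$. The map $y\mapsto\mathrm{sign}(y-1)\sqrt{\psi(y)}$ is an analytic bijection from $(0,\infty)$ to $(-w_0,\infty)$ with a positive derivative. Denote its inverse by $y(w)$, and write $y(w)^{-\alpha-1}y'(w)=\sum_ju_jw^j$ near $0$. Laplace's method gives the estimates for $K'$ and $K''$, and it gives \eqref{eq: expansion} with
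$$
S(\theta)=Cb^\alpha\lambda^{-\alpha/p-1/2}e^{(p-1)\lambda},\qquad c_j=u_{2j}\Gamma(j+1/2).
$$
Here $c_0=\sqrt\pi y'(0)>0$. Suppose that the series is not divergent. Then $|u_{2j}|\le M^{j+1}/\Gamma(j+1/2)$ for some $M$, and the analytic function
$$
G(w)=\int_{y(-w)}^{y(w)}t^{-\alpha-1}\rd t,\qquad |w|<w_0,
$$
whose Taylor series is $2\sum_ju_{2j}w^{2j+1}/(2j+1)$, extends to an odd entire function. As $w\uparrow w_0$ we have $y(-w)\downarrow0$. If $\alpha\ge0$, this forces $G(w)\to\infty$, which is a contradiction.

It remains to consider $\beta=-\alpha>0$. Let $z=y(-w)$ and $\epsilon=w_0^2-w^2$. Since $z^\beta=y(w)^\beta-\beta G(w)$, the function $z^\beta$ extends analytically in $\epsilon$ to a neighborhood of $0$. On the other hand, $pz-z^p=\epsilon$, so that
$$
z^\beta=(\epsilon/p)^\beta\left(1+(\beta+o(1))p^{-p}\epsilon^{p-1}\right)\quad\mbox{as }\epsilon\downarrow0.
$$
Hence $\beta$ and $\beta+p-1$ are integers, and (A) implies that $p$ is an integer with $p\ge3$. The critical points of the polynomial $\psi$ are the $(p-1)$th roots of unity $\omega$. They are simple, and the critical values $(p-1)(1-\omega)$ are distinct. Thus the monodromy group of the roots $y_1,\dots,y_p$ of $\psi(y)=v$ is transitive and generated by transpositions, so it is the full symmetric group. For small $v>0$, the two roots $y(\pm\sqrt v)$ satisfy
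$$
(y_1^\beta-y_2^\beta)^2=\beta^2G(\sqrt v)^2\ne0,
$$
and $G(\sqrt v)^2$ is an entire function of $v$. By analytic continuation, the same identity holds for every pair of distinct roots. But the pairwise differences of three complex numbers cannot all lie in $\{d,-d\}$ with $d\ne0$. This contradiction completes the proof.
\end{proof}

We can now give the main result.

\begin{thrm}\label{thrm: main}
Let $\mu$ satisfy (A) or (B), let $(X,T)$ be an algorithm, and fix $n$. If $\rP(T\le n,X>x)=O(\bar\mu(x))$ as $x\to\infty$, then there is an $N$ such that, for all large $x$,
$$
\rP(T\le n,X>x)\le\bar\mu(x)\exp\left\{-\frac{x}{(\log x)^N}\right\}.
$$
In particular, every exact algorithm for $\mu$ satisfies, for all large $x$,
\begin{equation}\label{eq: main}
\rP(T\le n\mid X>x)\le\exp\left\{-\frac{x}{(\log x)^N}\right\}.
\end{equation}
\end{thrm}

\begin{proof}
We begin with a standard lower bound on the tail of $\mu$. For large $x$, define $\theta_x$ by $K'(\theta_x)=x+x^{2/3}$. By Lemma \ref{lemma: series}, the corresponding value of $\lambda$ is asymptotic to $\rho^{-1}\log x$. Hence $\theta_x=O(\log x)$, and both $S(\theta_x)$ and $K''(\theta_x)$ are of the form $x(\log x)^{O(1)}$. The tilted distribution $e^{\theta_xy-K(\theta_x)}\mu(\rd y)$ has mean $x+x^{2/3}$ and variance $o(x^{4/3})$. By Chebyshev's inequality, it gives mass at least $1/2$ to $(x,x+2x^{2/3})$. Thus, for large $x$,
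\begin{equation}\label{eq: lower}
\mu\big((x,x+2x^{2/3})\big)\ge\tfrac12e^{K(\theta_x)-\theta_x(x+2x^{2/3})}\ge e^{K(\theta_x)-\theta_xx-x^{3/4}}.
\end{equation}

Let $V(x)=\rP(T\le n,X>x)$. We may assume that $V(x)>0$ for all $x$, as otherwise there is nothing to prove. Applying Lemma \ref{lemma: vol} to the indicator of $\{(u,x):u\in A_n,\ F_n(u)>x\}$ gives a definable function $h=-\log W\ge0$ with
\begin{equation}\label{eq: h}
e^{-h(x)}\le V(x)\le(1+h(x))^ne^{-h(x)}.
\end{equation}
Choose $M$ and $x_1$ such that $V(x)\le M\bar\mu(x)$ for $x\ge x_1$, and let
$$
k(\theta)=\sup_{x\ge x_1}\left(\theta x-h(x)\right).
$$
This function is definable. The Chernoff bound $\bar\mu(x)\le e^{K(\theta)-\theta x}$ and \eqref{eq: h} show that $k(\theta)\le K(\theta)+\log M$ for $\theta>0$.

Regard $R=k/S$ as a definable function of $\lambda$, and let $Q_m=\sum_{j=0}^mc_j\lambda^{-j}$. By \eqref{eq: expansion}, $R\le Q_m+O(\lambda^{-m-1})$ for every $m$. Suppose that, for every $m$, we also had $R\ge Q_m-\lambda^{-m}$ for all large $\lambda$. Then $R$ would have the asymptotic expansion $\sum_jc_j\lambda^{-j}$, which is impossible by Lemma \ref{lemma: series} and the second part of Proposition \ref{prop: facts}. So, for some $m$, the set $\{\lambda:R<Q_m-\lambda^{-m}\}$ is unbounded above. Being definable, it contains a half-line. It follows that, for all large $\theta$,
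$$
k(\theta)\le K(\theta)-\delta(\theta),\quad\mbox{where }\delta(\theta)=\tfrac12S(\theta)\lambda^{-m}.
$$

Since $\delta(\theta_x)=x(\log x)^{O(1)}$, there is an $N$ with $\delta(\theta_x)\ge2x/(\log x)^N$ for large $x$. By the definition of $k$,
$$
h(x)\ge h_0(x):=\theta_xx-K(\theta_x)+\delta(\theta_x).
$$
From \eqref{eq: lower} we get $h_0(x)\ge\delta(\theta_x)-x^{3/4}$, so $n\le h_0(x)\le x^2$ for large $x$. The function $t\mapsto(1+t)^ne^{-t}$ is decreasing for $t\ge n$. Hence \eqref{eq: h} and \eqref{eq: lower} give
$$
V(x)\le(1+x^2)^ne^{-h_0(x)}\le\bar\mu(x)(1+x^2)^n\exp\left\{x^{3/4}-\frac{2x}{(\log x)^N}\right\},
$$
which proves the result.
\end{proof}

By a \emph{rejection program} we mean one that is built from single steps by sequencing, branching, and rejection loops, which may be nested. In a rejection loop, each trial starts from the same state with fresh uniform random variables, and the probability of acceptance is bounded away from zero over the possible starting states. The samplers in \cite{Brix}, \cite{Dev09}, and \cite{G26} are of this form.

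\begin{cor}\label{cor: none}
Let $\mu$ satisfy (A) or (B).\\
1. No exact algorithm for $\mu$ runs in bounded time.\\
2. No exact algorithm for $\mu$ has $T$ independent of $X$.\\
3. No rejection program is exact for $\mu$.\\
4. No algorithm that runs in bounded time has $\rP(X>x)/\bar\mu(x)$ bounded away from $0$ and $\infty$ as $x\to\infty$.
\end{cor}

\begin{proof}
Parts 1, 2, and 4 are immediate from Theorem \ref{thrm: main}. For Part 3, we claim that every rejection program has an $n$ and an $\eta>0$ such that its final state $Z$ satisfies
$$
\rP(T\le n,Z\in E)\ge\eta\,\rP(Z\in E)
$$
for all Borel sets $E$ and all possible starting states. This holds for single steps, and it is preserved by sequencing and branching. Suppose that it holds for one trial of a loop whose acceptance probability is at least $\eta'$. Then, by considering only the event that the first trial is accepted, it holds for the loop with $\eta\eta'$ in place of $\eta$. The claim follows by induction, and it contradicts \eqref{eq: main}.
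\end{proof}

Part 2 says that $\mu$ has no interruptible sampler in the sense of Fill \cite{Fill}, when time is measured in steps. Indeed, by \eqref{eq: main}, discarding the runs that exceed a fixed time limit always makes the tail much too light.

Part 4 allows us to go beyond definable acceptance tests. Suppose that a rejection sampler proposes $F(U_1,\dots,U_d)$, with $F$ definable, and accepts with probability $r(U_1,\dots,U_d)$, where $r_0\le r\le Mr_0$ for some definable $r_0$. For instance, $r$ may contain factors $\Gamma(y)^{\pm1}$ or $\mathrm{erfc}(y)^{\pm1}$ with $y>0$ definable. A single trial with acceptance probability $r_0$, which returns $0$ on rejection, runs in bounded time and has a right tail comparable to that of the sampler. So such a sampler is not exact for $\mu$ either.

We close this section by showing that \eqref{eq: main} does not hold with any fixed $N$.

\begin{prop}\label{prop: sharp}
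Let $\mu$ be a $p$-RDTS distribution with $\alpha\in(0,2)$ and $C>0$. For every $N$ there are an exact algorithm and an $n$ such that $\rP(T\le n\mid X>x)\ge\exp\{-x/(\log x)^N\}$ for all large $x$.
\end{prop}

\begin{proof}
The characteristic function of $\mu$ is integrable, so $\mu$ has a continuous density $f$. Since $\mu$ is selfdecomposable, $f$ is unimodal, see Theorem 53.1 in \cite{Sato}. Fix an integer $m\ge\max\{N+3,2\}$ and let $L=S\cdot(Q_m-\lambda^{-m})$. Choose $\theta_0\ge2$ so that $L\ge c_0S/2$ and $0\le K-L\le2S\lambda^{-m}$ for $\theta\ge\theta_0$. For large $x$, define the continuous definable functions
$$
\ell(x)=\max_{\theta_0\le\theta\le(\log x)^2}\left(\theta x-L(\theta)\right),\qquad f_0(x)=e^{-\ell(x)-x^{4/5}}.
$$
Taking $\theta=\theta_x$ and using \eqref{eq: lower} and unimodality gives $f_0(x)\le f(x)$. Taking $\theta=\theta_0$ gives $f_0(x)\le e^{-x}$. Choose $x_2>0$ so that both hold for $x\ge x_2$, and set $f_0(x)=0$ for $x<x_2$.

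The algorithm draws a standard exponential random variable $Y$ and returns it with probability $f_0(Y)e^Y$. This takes a fixed number $n$ of steps. Otherwise, it samples from the density proportional to $f-f_0$. This density is continuous except at one point, so it is a countable mixture of uniform densities. A sequential search through the components is an algorithm in the sense of Definition \ref{defn: alg}. The output has density $f$, and $\rP(T\le n,X>x)\ge\int_x^{x+1}f_0(y)\rd y$.

Let $y\in[x,x+1]$ and let $\theta$ attain the maximum in $\ell(y)$. Since $\ell(y)\ge0$, we have $L(\theta)\le y(\log y)^2$, and hence $S(\theta)=O(x(\log x)^2)$. Either $S(\theta)\le\sqrt x$ or $\lambda$ is at least a constant multiple of $\log x$. In both cases $K(\theta)-L(\theta)=O(x(\log x)^{2-m})$. The Chernoff bound now gives
$$
\ell(y)\le\theta x-K(\theta)+O\left(x(\log x)^{2-m}\right)\le-\log\bar\mu(x)+O\left(x(\log x)^{2-m}\right),
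$$
and the result follows since $m-2>N$.
\end{proof}

\section{Simulation when $p=1$}

When $p=1$ the obstruction disappears, and known methods are enough. We just need to remove a rejection loop. This can be done with the acceptance-complement method of Kronmal and Peterson \cite{KP}, which was recently used for the same purpose in \cite{Dev26}.

Consider a rejection sampler whose trials take a bounded number of steps. Its output is $F(Z)$, where $F$ is definable and $Z$ is uniform on the definable set $A\subset(0,1)^d$ of accepted trials. The boundary of $A$ is compact and has measure zero. Thus, we can divide $[0,1]^d$ into small congruent cubes in such a way that the union $B$ of those meeting the boundary has $|B|\le|A|/2$. Let $I$ be the union of the other cubes that lie in $A$. Then $|I|=|A|-|A\cap B|>0$.\\

\noindent\textbf{Algorithm 1.}\\
\textbf{Step 1.} Draw independent uniform random variables $U$ on $(0,1)$, $Z_1$ on $B$, and $Z_2$ on $I$.\\
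\textbf{Step 2.} Set $Z=Z_1$ if $U\le|B|/|A|$ and $Z_1\in A$, and set $Z=Z_2$ if not. Output $F(Z)$.\\

The first branch gives $Z$ the density $1/|A|$ on $A\cap B$. The remaining probability is $|I|/|A|$, and it is spread uniformly over $I$. So $Z$ is uniform on $A$. Since $B$ and $I$ are finite unions of cubes, the algorithm runs in bounded time. This leads to the following dichotomy.

\begin{thrm}\label{thrm: dichotomy}
Fix $\alpha\in[0,2)$ and $p\ge1$. An infinitely divisible distribution with no Gaussian part and L\'evy measure \eqref{eq: levy} can be simulated exactly in bounded time if and only if $p=1$.
\end{thrm}

\begin{proof}
For $p>1$ we apply Corollary \ref{cor: none}. For $p=1$, taking differences and adding a constant reduces the problem to the case $D=0$. Here it suffices to give a rejection sampler whose trials take a bounded number of steps, and then to apply Algorithm 1. When $\alpha=0$ the distribution is gamma, and such samplers can be found in Chapter IX of \cite{Dev86}. When $\alpha\in(0,1)$ we generate a positive stable random variable $Y$ by the formula in \cite{CMS} and accept it with probability $e^{-bY}$, as in \cite{Brix}. When $\alpha\in[1,2)$ we use Algorithm 4 of \cite{G26}, whose proposal and acceptance probability are elementary functions of finitely many uniform random variables.
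\end{proof}

Algorithm 1 also removes the two rejection loops that generate the individual summands in \cite{G21}. In contrast, none of the three terms in the decomposition of that paper can be simulated in bounded time. The truncated tempered stable term satisfies (B), and the sum of the jumps larger than $1$ satisfies (A). The last term has the L\'evy density $g(x)=C(e^{-x^p}-e^{-x})x^{-1-\alpha}$ on $(0,1)$, which also satisfies (B). For $\alpha\in(0,1)$ this is because $g$ is unbounded at $0$. For $\alpha=0$ it is because $e^{-x^p}$ is not the restriction of an entire function of exponential type.

\section{Discussion}

The finiteness of all exponential moments is what makes RDTS distributions attractive in applications, and our results show that the tempering which achieves it has a computational price. They place no restriction on the expected running time, and they do not make the method of \cite{G21} impractical. They say that its main structural feature, more work for larger outputs, is shared by every exact method.

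Two limits of the model should be kept in mind. First, unlike \cite{Dev86}, we do not give the floor function unit cost on the whole line. With that convention, $\lfloor2^mc\rfloor-2\lfloor2^{m-1}c\rfloor$ reads the $m$th entry of an infinite table stored in a constant $c$ in a fixed number of steps. Our results do not apply to that model, nor to one in which Poisson random variables have unit cost. Second, apart from the acceptance tests discussed after Corollary \ref{cor: none}, we do not treat the gamma function as a single operation. It is definable in the larger o-minimal structure of \cite{DS}. Theorem \ref{thrm: main} would extend to that structure if the series in Lemma \ref{lemma: series} is not the expansion of a function definable there. We expect this for $\alpha\ge0$, but we have not proved it.

We also leave open the case where $p=2$ and $\alpha$ is a negative integer. Here $y(w)=1+w$, the series in \eqref{eq: expansion} terminates, and our method gives no information. Finally, for programs that use only arithmetic, $\exp$, and $\log$, it would be interesting to know how quickly the running time must grow with the size of the output.

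\end{document}
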